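\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newenvironment{Proof}{\noindent{\bf Proof.}}{\hfill$\Box$\par\medskip}

\begin{document}
\title{A short proof of asymptotic normality after discretizing time-varying unobserved heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Beyhum and Mugnier justifies Gaussian inference on the slope of a linear panel model after nonseparable two-way heterogeneity has been discretized by k-means. This paper gives a short, self-contained proof of it. One elementary inequality for within-cluster sums of squares controls the whole discretization error, and one variance bound controls all the stochastic remainders. The argument avoids an incorrect step in the original proof. It also shows that only the product of the unit and time clustering errors needs to be small.
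\end{abstract}

\section{Introduction}

Clustering is a convenient way to control for unobserved heterogeneity in panel data. When the heterogeneity is continuous, the clusters only approximate it \citep{bonhomme2022}, and one has to show that the approximation error does not distort inference. \citet[Theorem~1]{beyhum2025}, henceforth BM, obtain such a result. Their proof runs through eight lemmas and draws on arguments from two other papers.

This paper shows that much less is needed. The model, for $i=1,\dots,N$ and $t=1,\dots,T$, is
\begin{equation}\label{eq:model}
\left\{
\begin{array}{l}
y_{it}=x_{it}^\top\beta+f(\alpha_i,\gamma_t)+v_{it},\\
x_{itk}=h_k(\alpha_i,\gamma_t)+u_{itk},\quad k=1,\dots,K.
\end{array}\right.
\end{equation}
Only $y_{it}\in\R$ and $x_{it}\in\R^K$ are observed. The fixed effects $\alpha_i\in\R^{K_\alpha}$ and $\gamma_t\in\R^{K_\gamma}$ enter through unknown real functions $f,h_1,\dots,h_K$ on $\R^{K_\alpha}\times\R^{K_\gamma}$, and $v_{it}\in\R$ and $u_{it}\in\R^K$ are errors. BM cluster units and dates by k-means, then regress $y_{it}$ on $x_{it}$ with two-way grouped fixed effects. Their theorem says that, with cross-fitting, the resulting estimator is $\sqrt{NT}$-asymptotically normal and centered at $\beta$.

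Our proof rests on the fact that a $\lambda$-Lipschitz map multiplies a within-cluster sum of squares by at most $\lambda^2$. Used once along dates and once along units, this fact bounds the heterogeneity left in the regression by the product of the within-cluster dispersions of $\alpha_i$ and $\gamma_t$. Used twice more, it shows that k-means makes each dispersion small. After that, the second step can be treated as an arbitrary orthogonal projection that removes $o(NT)$ dimensions. Lyapunov's central limit theorem is the only limit theorem we invoke.

We obtain BM's conclusion under a weaker rate condition. For instance, with bounded scalar fixed effects, $N$ may grow almost as fast as $T^5$, against $T^3$ in BM. We also avoid a step of the original proof in which Jensen's inequality is applied in the wrong direction.

The ingredients come from three strands of literature. The first concerns discretization. The idea of comparing k-means with an oracle partition is from \citet[Lemma~1]{bonhomme2022}. The second-step regression and the four-fold split appear in \citet{freeman2023}. BM already use the Lipschitz fact above, in the proof of their Lemma~2, to pass from the clustering moments to the fixed effects. Our contribution is to apply it to the regression functions as well, one argument at a time, and to build the proof on it.

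The second strand concerns errors of product form. That two-way differencing multiplies two one-way errors is the principle behind blending-function approximation \citep{gordon1971}. In factor models, it is exploited by \citet{dwivedi2022} for nearest neighbors and by \citet{freeman2022} for weighted within transformations. The third strand concerns partially linear regression. We handle the projection as in the series literature \citep{donald1994,cattaneo2018}, and we condition on the other folds as in \citet{chernozhukov2018}.

The closest later work is \citet{freeman2026}, who develop a general theory for model \eqref{eq:model}. Their Theorem~1 takes the behavior of the remainder terms as a hypothesis, and they note that parts of their analysis do not apply to discretization. We know of no earlier proof of BM's theorem other than the original one.

Section~\ref{sec:est} writes the estimator in terms of projections. Section~\ref{sec:th} states the assumptions and results and compares the two proofs, and Section~\ref{sec:conc} concludes. The proof is in Appendices~\ref{app:lem} and~\ref{app:th}. Appendix~\ref{app:as}, which the proof does not use, discusses the wording of the smoothness assumption.

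\section{Two-step estimation and orthogonal projections}\label{sec:est}

\subsection{Two-step estimation}

Write $n:=NT$ and let $\|\cdot\|$ be the Euclidean norm for vectors and the Frobenius norm for matrices. The \emph{within matrix} of a partition is the orthogonal projection $W$ that subtracts from each coordinate the mean of its cluster. Thus $\|WZ\|^2$ is the within-cluster sum of squares of the rows of a matrix $Z$.

Split the units after $\lfloor N/2\rfloor$ and the dates after $\lfloor T/2\rfloor$. This gives four folds $\mathcal O_d=\mathcal N_d\times\mathcal T_d$, $d\in\{1,\dots,4\}$, each with $N_d$ units and $T_d$ dates. Given nonrandom numbers of clusters $G_d$ and $C_d$, BM's cross-fitted estimator is computed as follows.

\paragraph{Step 1 (Two-way clustering).} Let $z_{it}:=(x_{it}^\top,y_{it})^\top$. For $i\in\mathcal N_d$, let $a_i^d$ be the mean of $z_{it}$ over $t\notin\mathcal T_d$. For $t\in\mathcal T_d$, let $b_t^d$ be the mean of $z_{it}$ over $i\notin\mathcal N_d$. Collect these vectors as the rows of matrices $a^d$ and $b^d$. K-means selects the partition of $\mathcal N_d$ into at most $G_d$ clusters whose within matrix $W_g^d$ minimizes $\|Wa^d\|^2$. Likewise, it selects the partition of $\mathcal T_d$ into at most $C_d$ clusters whose within matrix $W_c^d$ minimizes $\|Wb^d\|^2$. Ties are broken by a fixed rule. Neither partition uses the data in $\mathcal O_d$.

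\paragraph{Step 2 (Two-way grouped fixed effect estimator).} The two-way within transformation sends an $N_d\times T_d$ array $Z$ to $W_g^dZW_c^d$. It subtracts from each entry the means over its unit cluster and over its time cluster, and adds back the mean over both. On arrays stacked into vectors, it acts as the orthogonal projection $W_d:=W_c^d\otimes W_g^d$. Stack model \eqref{eq:model} over $\mathcal O_d$ as
\[
y_d=X_d\beta+f_d+v_d,\qquad X_d=H_d+U_d,
\]
where $X_d$, $H_d$, and $U_d$ have $K$ columns. With $\widehat U_d:=W_dX_d$, the estimator is
\[
\widehat\beta^{\rm CF}:=\left(\sum_{d=1}^4\widehat U_d^\top\widehat U_d\right)^{-1}\sum_{d=1}^4\widehat U_d^\top W_dy_d .
\]

\subsection{Link with partially linear regression}

Because $W_d$ is symmetric and idempotent,
\begin{equation}\label{eq:ols}
\sqrt n\,(\widehat\beta^{\rm CF}-\beta)=\left(\frac1n\sum_{d=1}^4\widehat U_d^\top\widehat U_d\right)^{-1}\frac1{\sqrt n}\sum_{d=1}^4\widehat U_d^\top(f_d+v_d).
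\end{equation}
Let $P_d:=I-W_d$ and $\Delta_d:=\widehat U_d-U_d=W_dH_d-P_dU_d$. Then
\begin{equation}\label{eq:score}
\widehat U_d^\top(f_d+v_d)=U_d^\top v_d+(W_dH_d)^\top W_df_d+U_d^\top W_df_d+\Delta_d^\top v_d .
\end{equation}
The first term on the right is the score of an infeasible regression on $U_d$. To show that the others are negligible, we need $W_d$ to remove most of the heterogeneity while removing few dimensions. The latter is a matter of counting. If the two partitions have $G\le G_d$ and $C\le C_d$ clusters, then
\begin{equation}\label{eq:trace}
\|P_d\|^2=\operatorname{tr}P_d=N_dT_d-(N_d-G)(T_d-C)\le G_dT+NC_d .
\end{equation}
The former is the content of Lemma~\ref{lm.approx} below.

\section{Asymptotic theory}\label{sec:th}

\subsection{Assumptions}

We keep BM's five assumptions, with their names and numbers. Limits are taken as $N,T,G_d,C_d\to\infty$, with the dimensions and functions held fixed. Conditions involving $d$ apply to all four folds. Let $h_{K+1}:=f+\sum_{k=1}^K\beta_kh_k$, and let $\mathcal F_{NT}$ be the sigma-algebra generated by all the fixed effects in the sample.

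\begin{Assumption}[Heterogeneity]\label{as.fac}
Each of $h_1,\dots,h_{K+1}$ is bounded and twice differentiable. Its second derivatives are bounded on a convex set $\mathcal S$ that, with probability approaching one, contains all the pairs $(\alpha_i,\gamma_t)$.
\end{Assumption}

BM state the derivative bound on the support of $(\alpha_i,\gamma_t)$ and use it in Taylor expansions, that is, between support points. Assumption~\ref{as.fac} spells out this use, and Appendix~\ref{app:as} shows that it is the appropriate reading. If the second derivatives are continuous, BM's assumptions as literally worded imply Assumption~\ref{as.fac}, whatever the support. If they are left uncontrolled between support points, the theorem is false.

\begin{Assumption}[Injectivity]\label{as.clus}
There are Lipschitz maps $\varphi_d^\alpha,\psi_d^\alpha,\varphi_d^\gamma,\psi_d^\gamma$ and sequences $r_\alpha,r_\gamma$ for which
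\begin{enumerate}[\textup{(}i\textup{)}]
\item $\max_{i\in\mathcal N_d}\|a_i^d-\varphi_d^\alpha(\alpha_i)\|^2=O_P(r_\alpha/T)$, and $\psi_d^\alpha(\varphi_d^\alpha(\alpha_i))=\alpha_i$ for $i\in\mathcal N_d$;
\item $\max_{t\in\mathcal T_d}\|b_t^d-\varphi_d^\gamma(\gamma_t)\|^2=O_P(r_\gamma/N)$, and $\psi_d^\gamma(\varphi_d^\gamma(\gamma_t))=\gamma_t$ for $t\in\mathcal T_d$.
\end{enumerate}
\end{Assumption}

\begin{Assumption}[Dependence, moments, and non-collinearity]\label{as.errors}
~
\begin{enumerate}[\textup{(}i\textup{)}]
\item Given $\mathcal F_{NT}$, the $n$ vectors $u_{it}$ and the $n$ scalars $v_{it}$ are mutually independent and have mean zero.
\item For some $\delta,M>0$ and every $i,t,k$, $\E[|v_{it}|^{2+\delta}+|u_{itk}|^{2+\delta}\mid\mathcal F_{NT}]\le M$ almost surely.
\item $n^{-1}\sum_{i,t}u_{it}u_{it}^\top\to\Sigma_U$ in probability and $n^{-1}\sum_{i,t}\E[v_{it}^2u_{it}u_{it}^\top\mid\mathcal F_{NT}]\to\Omega$ almost surely, where $\Sigma_U$ and $\Omega$ are positive definite.
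\end{enumerate}
\end{Assumption}

\begin{Assumption}[Asymptotics]\label{as.rates}
\textup{(i)} $r_\alpha^4N/T^3\to0$ and $r_\gamma^4T/N^3\to0$. \textup{(ii)} $G_d/N\to0$ and $C_d/T\to0$.
\end{Assumption}

Let the matrices $\alpha^d$ and $\gamma^d$ have the fixed effects of fold $d$ as rows. The oracle approximation errors are
\[
B_\alpha^d(G_d):=\min_W\frac{\|W\alpha^d\|^2}{N_d},\qquad B_\gamma^d(C_d):=\min_W\frac{\|W\gamma^d\|^2}{T_d},
\]
where the minima are over partitions into at most $G_d$ and $C_d$ clusters, respectively.

\begin{Assumption}[Approximation error]\label{as.approx}
Both $B_\alpha^d(G_d)$ and $B_\gamma^d(C_d)$ are $o_P(n^{-1/4})$.
\end{Assumption}

Adding the noise in the inputs of k-means to the oracle errors gives the \emph{clustering errors}
\begin{align*}
\rho_\alpha^d&:=B_\alpha^d(G_d)+\frac1{N_d}\sum_{i\in\mathcal N_d}\|a_i^d-\varphi_d^\alpha(\alpha_i)\|^2,\\
\rho_\gamma^d&:=B_\gamma^d(C_d)+\frac1{T_d}\sum_{t\in\mathcal T_d}\|b_t^d-\varphi_d^\gamma(\gamma_t)\|^2 .
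\end{align*}
Assumption~\ref{as.rates}(i) says that $r_\alpha/T$ and $r_\gamma/N$ are $o(n^{-1/4})$. Under Assumptions~\ref{as.clus}, \ref{as.rates}(i), and~\ref{as.approx}, each clustering error is therefore $o_P(n^{-1/4})$, so that
\begin{equation}\label{eq:rate}
\rho_\alpha^d\,\rho_\gamma^d=o_P(n^{-1/2}),\qquad d\in\{1,\dots,4\}.
\end{equation}

\subsection{Asymptotic results}

The first lemma is the Lipschitz fact from the introduction.

\begin{Lemma}\label{lm.lip}
Let $W$ be the within matrix of any partition. If the rows of two matrices $Y$ and $Z$ satisfy $\|Y_i-Y_j\|\le\lambda\|Z_i-Z_j\|$ for all $i,j$, then $\|WY\|\le\lambda\|WZ\|$.
\end{Lemma}

Repeated use of Lemma~\ref{lm.lip} bounds the heterogeneity that survives the within transformation.

\begin{Lemma}\label{lm.approx}
Under Assumptions~\ref{as.fac} and~\ref{as.clus}, there is a constant $A$ such that, with probability approaching one,
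\[
\|W_dH_d\|^2+\|W_df_d\|^2\le A\,n\,\rho_\alpha^d\,\rho_\gamma^d,\qquad d\in\{1,\dots,4\}.
\]
\end{Lemma}

We can now state the main result. Its first assertion is BM's Theorem~1.

\begin{Theorem}\label{th.main}
Under Assumptions~\ref{as.fac}--\ref{as.approx},
\[
\sqrt{NT}\,(\widehat\beta^{\rm CF}-\beta)\xrightarrow{d}\mathcal N\left(0,\Sigma_U^{-1}\Omega\Sigma_U^{-1}\right).
\]
This remains true if Assumptions~\ref{as.rates}\textup{(i)} and~\ref{as.approx} are replaced by their consequence \eqref{eq:rate}.
\end{Theorem}

Under \eqref{eq:rate}, accurate time clusters can make up for inaccurate unit clusters. As an example, take bounded scalar fixed effects and BM's leading case $r_\alpha=\log N$, $r_\gamma=\log T$. Partitions into equal intervals give $B_\alpha^d(G_d)=O(G_d^{-2})$ and $B_\gamma^d(C_d)=O(C_d^{-2})$. With $N\ge T$, $G_d=\lceil\sqrt T\rceil$, and $C_d=\lceil T/\log T\rceil$, we get
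\[
\sqrt n\,\rho_\alpha^d\rho_\gamma^d=O_P\left((\log N)^3\left[(NT)^{-1/2}+(N/T^5)^{1/2}\right]\right).
\]
Hence \eqref{eq:rate} holds if $N\le T^{5-\varepsilon}$ for some $\varepsilon>0$, whereas Assumption~\ref{as.rates}(i) requires $N=o(T^3)$.

\subsection{On the original proof}

Lemma~\ref{lm.approx} takes the place of BM's Lemmas~2 and~7, including the arguments they import from \citet{bonhomme2022} and \citet{freeman2023}.\footnote{Lemma numbers refer to the October 2025 version of BM.} BM bound each entry of $W_dH_d$ by a \emph{sum} of mean squared within-cluster distances. Squaring this bound would produce fourth powers, which the k-means criterion does not control at the required rate. The last display in the proof of their Lemma~7 instead bounds the mean square of the entries by the square of their mean absolute value, but that inequality holds in the opposite direction. Our argument never bounds single entries, and fourth powers do not arise. The statement of their Lemma~7 follows from Lemma~\ref{lm.approx}, since $2\rho_\alpha^d\rho_\gamma^d\le(\rho_\alpha^d)^2+(\rho_\gamma^d)^2$.

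BM's Lemmas~4--6 and~8--10 expand the Gram matrix and the score, split the transformed errors into three kinds of cluster means, and bound the pieces separately. Here the cluster means never appear. The count \eqref{eq:trace} and Lemma~\ref{lm.approx} give $\|\Delta_d\|=o_P(\sqrt n)$, and this one bound settles both the Gram matrix and the last term of \eqref{eq:score}.

\section{Conclusion}\label{sec:conc}

BM's theorem follows from three properties of the within transformation. It is computed from other folds, it removes $o(NT)$ dimensions, and the heterogeneity it leaves is bounded by the product of two clustering errors. The last two properties do not rely on sample splitting. The first one does, so the proof, like the original, does not cover the estimator without cross-fitting.

\appendix
\begin{center}{\Huge\bf Appendix}\end{center}

\section{Proofs of Lemmas \ref{lm.lip} and \ref{lm.approx}}\label{app:lem}

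\subsection{Proof of Lemma \ref{lm.lip}}

The pairwise formula for a variance gives
\[
\|WY\|^2=\sum_{\text{clusters }J}\frac1{2|J|}\sum_{i,j\in J}\|Y_i-Y_j\|^2 .
\]
Compare this, term by term, with the same formula for $Z$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lm.approx}}

Fix $d$ and drop it from $W_g^d,W_c^d,\alpha^d,\gamma^d$, and $a^d$. We work on the event that $\mathcal S$ contains all the pairs $(\alpha_i,\gamma_t)$. Let $L>0$ bound the Lipschitz constants in Assumption~\ref{as.clus} and the operator norms on $\mathcal S$ of the Hessians of $h_1,\dots,h_K$ and $f=h_{K+1}-\sum_{k\le K}\beta_kh_k$.

\paragraph{Step 1 (Product bound).} Let $h$ be one of $h_1,\dots,h_K,f$, and let $Z$ be the $N_d\times T_d$ array with entries $Z_{it}=h(\alpha_i,\gamma_t)$. Since $\mathcal S$ is convex, the mean value theorem, applied in each argument in turn, gives
\[
|(Z_{it}-Z_{jt})-(Z_{is}-Z_{js})|\le L\|\alpha_i-\alpha_j\|\,\|\gamma_t-\gamma_s\| .
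\]
For fixed $i,j$, apply Lemma~\ref{lm.lip} along dates to the vector $(Z_{it}-Z_{jt})_{t\in\mathcal T_d}$. It shows that rows $i$ and $j$ of $ZW_c$ are at distance at most $L\|W_c\gamma\|\,\|\alpha_i-\alpha_j\|$. Lemma~\ref{lm.lip} along units then yields
\begin{equation}\label{eq:product}
\|W_gZW_c\|\le L\,\|W_g\alpha\|\,\|W_c\gamma\| .
\end{equation}

\paragraph{Step 2 (K-means).} Let $W_*$ attain the minimum in $B_\alpha^d(G_d)$, let $\Phi$ have rows $\varphi_d^\alpha(\alpha_i)$, and set $\eta:=\|a-\Phi\|$. Then
\[
\frac{\|W_g\alpha\|}{L}\le\|W_g\Phi\|\le\|W_ga\|+\eta\le\|W_*a\|+\eta\le\|W_*\Phi\|+2\eta\le L\|W_*\alpha\|+2\eta .
\]
The first and last inequalities are Lemma~\ref{lm.lip}, for $\psi_d^\alpha$ and $\varphi_d^\alpha$ respectively. The middle one is the definition of k-means. The other two hold because projections do not increase norms. As $\|W_*\alpha\|^2+\eta^2=N_d\rho_\alpha^d$, the Cauchy--Schwarz inequality gives $\|W_g\alpha\|^2\le L^2(L^2+4)N\rho_\alpha^d$. By symmetry, $\|W_c\gamma\|^2\le L^2(L^2+4)T\rho_\gamma^d$. Substituting in \eqref{eq:product} proves the lemma with $A=(K+1)L^6(L^2+4)^2$. \hfill$\Box$

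\section{Proof of Theorem \ref{th.main}}\label{app:th}

It suffices to prove the second assertion. Lemma~\ref{lm.approx} with \eqref{eq:rate}, and \eqref{eq:trace} with Assumption~\ref{as.rates}(ii), give
\begin{equation}\label{eq:small}
\|W_dH_d\|+\|W_df_d\|=o_P(n^{1/4}),\qquad\|P_d\|=o(n^{1/2}).
\end{equation}

\paragraph{Step 1 (Remainders).} Suppose that, given a sigma-algebra $\mathcal A$, the entries of a vector $\xi$ are independent with mean zero and variance at most $\sigma^2$. For any $\mathcal A$-measurable matrix $R$, we have $\E[\|R\xi\|^2\mid\mathcal A]\le\sigma^2\|R\|^2$. By Markov's inequality,
\begin{equation}\label{eq:var}
\|R\xi\|=O_P(1)\,\|R\| .
\end{equation}
Let $\mathcal A_d$ be generated by $\mathcal F_{NT}$ and the errors outside $\mathcal O_d$, so that $W_d$, $H_d$, and $f_d$ are $\mathcal A_d$-measurable. By Assumption~\ref{as.errors}(i)--(ii), \eqref{eq:var} applies to each column of $U_d$ given $\mathcal A_d$, and to $v_d$ given $\mathcal A_d$ and $U_d$, with $\sigma^2=M^{2/(2+\delta)}$. Together with \eqref{eq:small}, this gives
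\begin{align*}
\|\Delta_d\|&\le\|W_dH_d\|+O_P(1)\|P_d\|=o_P(n^{1/2}),\\
\|U_d^\top W_df_d\|&=O_P(1)\|W_df_d\|=o_P(n^{1/4}),\\
\|\Delta_d^\top v_d\|&=O_P(1)\|\Delta_d\|=o_P(n^{1/2}).
\end{align*}
Moreover, $\|(W_dH_d)^\top W_df_d\|\le\|W_dH_d\|\,\|W_df_d\|=o_P(n^{1/2})$, and $\|U_d\|=O_P(n^{1/2})$. From \eqref{eq:score} and $\widehat U_d=U_d+\Delta_d$, we conclude that
\begin{equation}\label{eq:equiv}
\widehat U_d^\top(f_d+v_d)=U_d^\top v_d+o_P(n^{1/2}),\qquad\widehat U_d^\top\widehat U_d=U_d^\top U_d+o_P(n).
\end{equation}

\paragraph{Step 2 (Limit distribution).} Insert \eqref{eq:equiv} in \eqref{eq:ols}. By Assumption~\ref{as.errors}(iii), the inverse exists with probability approaching one, and
\[
\sqrt n\,(\widehat\beta^{\rm CF}-\beta)=\left(\Sigma_U+o_P(1)\right)^{-1}\left(\frac1{\sqrt n}\sum_{i,t}u_{it}v_{it}+o_P(1)\right).
\]
Fix a nonzero $\theta\in\R^K$. Given $\mathcal F_{NT}$, the variables $\theta^\top u_{it}v_{it}$ are independent. They have mean zero and uniformly bounded moments of order $2+\delta$, because $u_{it}$ and $v_{it}$ are conditionally independent. Their average variance tends to $\theta^\top\Omega\theta>0$ almost surely. By Lyapunov's central limit theorem, the conditional distribution function of $n^{-1/2}\sum_{i,t}\theta^\top u_{it}v_{it}$ converges almost surely to that of $\mathcal N(0,\theta^\top\Omega\theta)$. By bounded convergence, so does the unconditional one. The Cram\'er--Wold device and Slutsky's lemma complete the proof. \hfill$\Box$

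\section{On Assumption \ref{as.fac}}\label{app:as}

This appendix proves the two claims made after Assumption~\ref{as.fac}.

\subsection{Sufficient conditions}

\begin{Lemma}\label{lm.suff}
Let $h_1,\dots,h_{K+1}$ be bounded and twice continuously differentiable. Then Assumptions~\ref{as.clus}--\ref{as.rates} imply Assumption~\ref{as.fac}.
\end{Lemma}

\begin{Proof}
Let $i^*$ be the first index maximizing $\|\alpha_i\|$ over $\mathcal N_d$. The vector $a_{i^*}^d$ is an average of values of the bounded map $(h_1,\dots,h_{K+1})$ plus an average of errors. The latter is $O_P(T^{-1/2})$ because $i^*$ is $\mathcal F_{NT}$-measurable. Since $r_\alpha/T\to0$, the vector $\varphi_d^\alpha(\alpha_{i^*})$ lies in a fixed ball with probability approaching one. Its image $\alpha_{i^*}$ under $\psi_d^\alpha$ then lies in a fixed closed ball around the origin, which contains every $\alpha_i$, $i\in\mathcal N_d$. The same argument applies to each fold and to the $\gamma_t$. We may thus take $\mathcal S$ to be a product of two closed balls, on which continuous second derivatives are bounded.
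\end{Proof}

\subsection{A bound on the support alone is not enough}

\begin{Lemma}\label{lm.counter}
There is a model satisfying Assumptions~\ref{as.clus}--\ref{as.approx} in which the $h_k$ are bounded and twice differentiable, their second derivatives are bounded on the support of $(\alpha_i,\gamma_t)$, and yet $\sqrt{NT}(\widehat\beta^{\rm CF}-\beta)$ is not bounded in probability.
\end{Lemma}

\begin{Proof}
Take $K=K_\alpha=K_\gamma=1$, $\beta=0$, $N=T$, and $G_d=C_d=\lceil N^{1/3}\rceil$. For $m\ge1$, cut $(2^{-m},2^{1-m}]$ into $k_m:=2^{10m}$ intervals of length $\epsilon_m:=2^{-11m}$, with midpoints $p_{mj}$. Let each fixed effect equal $p_{mj}$ with probability $\epsilon_m$, let each error be a symmetric random sign, and let all of these be independent.

Let $S^m$ be a $k_m\times k_m$ matrix with entries $\pm1$ and orthogonal rows, such as a Kronecker power of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Let $\chi$ be a smooth function with compact support in $(-1/2,1/2)^2$, equal to a constant $\kappa>0$ near the origin, and with $|\chi|,\|\nabla\chi\|\le1/4$. Set $f(a,c)=h_1(a,c)=\sin a+\sin c+q(a,c)$, where
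\[
q(a,c):=\sum_{m\ge1}\sum_{j,l=1}^{k_m}4^{-m}\epsilon_mS^m_{jl}\,\chi\left(\frac{a-p_{mj}}{\epsilon_m},\frac{c-p_{ml}}{\epsilon_m}\right).
\]

We first check the hypotheses. The summands have disjoint supports, $q$ is smooth away from the origin, and $|q|,\|\nabla q\|\le\min(1/4,a^2+c^2)$. So $q$ is also twice differentiable at the origin, with zero Hessian there. Near every other support point, $q$ is constant. The maps $a\mapsto\E[f(a,\gamma_t)]$ and $c\mapsto\E[f(\alpha_i,c)]$ are Lipschitz, with derivatives at least $1/4$ on $[0,1]$. Hoeffding's inequality and a union bound then give Assumption~\ref{as.clus} with $r_\alpha=r_\gamma=\log N$. Assumptions~\ref{as.errors} and~\ref{as.rates} are immediate, and Assumption~\ref{as.approx} holds because the oracle errors are at most $N^{-2/3}$.

Now let $N=2^{29m}$ with $m\to\infty$, and set $\ell:=2^{18m-2}$. In each fold, the number of units at a given $p_{mj}$ is binomial with mean $2\ell$, and so is the number of dates. By Chebyshev's inequality, all these counts are at least $\ell$ with probability $1-O(k_m/\ell)\to1$. On this event, the array $Q:=(q(\alpha_i,\gamma_t))_{(i,t)\in\mathcal O_d}$ contains, after reordering, the submatrix $\kappa2^{-13m}S^m\otimes\mathbf 1_{\ell\times\ell}$. Hence $Q$ has $k_m$ singular values of at least $\kappa2^{10m-2}$.

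The within transformation removes $\sin a+\sin c$ and subtracts from $Q$ a matrix of rank at most $G_d+C_d$, which is below $k_m/2$ for large $m$. The squared distance from $Q$ to a matrix of rank $r$ is at least the sum of the squared singular values of $Q$ beyond the $r$ largest \citep{eckart1936}. Therefore $s_d:=\|W_df_d\|=\|W_dH_d\|$ satisfies
\[
s_d^2\ge\frac{k_m}{2}\,\kappa^22^{20m-4}=\kappa^22^{m-5}N .
\]
By \eqref{eq:score}, \eqref{eq:var}, and $\|\Delta_d\|\le s_d+N$,
\[
\widehat U_d^\top(f_d+v_d)=s_d^2+O_P(s_d+N)=s_d^2(1+o_P(1)).
\]
Finally, $\sum_d\|\widehat U_d\|^2\le\sum_{i,t}x_{it}^2\le16N^2$, so \eqref{eq:ols} diverges in probability along this subsequence.
\end{Proof}

\end{document}
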